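\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Sf}{\mathcal{S}_{\mathrm{f}}}
\newcommand{\loss}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\db}{\delta_{\mathrm{b}}}
\newcommand{\ddiv}{\delta_{\mathrm{div}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
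\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\title[The mean-square loss does not certify planar flows]{The mean-square loss does not certify PINNs for planar Navier--Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Error certificates for physics-informed neural networks (PINNs) bound the prediction error by the residuals of a trained network. For Stokes flow, the usual mean-square loss controls the mean-square error, and the temporal derivative of the boundary residual, which appears in recent certificates, is not needed. We prove that this fails for the two-dimensional Navier--Stokes equations. For every bounded Lipschitz domain, every viscosity, and every smooth solution, there are networks whose loss tends to zero while their space-time $L^2$ error tends to infinity. The boundary term is responsible: the failure persists for exactly solenoidal fields with exact initial values, and for all $L^p$ boundary penalties with $p<11/5$. The proof constructs a rotating viscous tripole that absorbs a large amount of energy from a weak, phase-locked boundary motion. Adding the temporal derivative of the boundary residual to the loss restores a certificate.
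\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

\emph{Physics-informed neural networks} (PINNs) \cite{RaiPK19} approximate the solution of a partial differential equation by minimizing the residuals of the equation and of its side conditions. Planar incompressible flows, such as the flow around a cylinder, are among their standard applications. After training, the residuals are known and the error is not. It is therefore a basic question whether a small loss guarantees a small error; see \cite[Question~Q2]{DeRJM24}.

For linear problems, much is known. Mean-square boundary penalties limit the norm in which the error is controlled, but they do control the $L^2$ error for many elliptic and parabolic equations, including the stationary Stokes system \cite{MulZ21,ZeiMM23}. Hillebrecht and Unger derive a posteriori bounds from input-to-state stability \cite{HilU22}, and in \cite{HilU25} they obtain a bound with numerically accessible constants, which they apply to Stokes flow around a cylinder. That bound contains the temporal derivative of the boundary residual. They propose to add this derivative to the loss, observe in their experiments that it can also be omitted, and remove it from the bound for analytic semigroups in \cite{HilU26}.

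For the Navier--Stokes equations, the estimates known to us use more than the standard loss. The constant in \cite[Thm.~3.4]{DeRJM24} depends on the $C^1$ norm of the network, and \cite{LiuLY26} measures the boundary residual in $H^{1/2}$; see also \cite{BisTU22}. In two dimensions, where the equations are globally well posed, one might expect such additions to be artifacts of the proofs. We show that some addition is necessary.

In more detail, let $\Omega\subseteq\R^2$ be a bounded Lipschitz domain, let $\nu,T>0$, and set $Q\coloneqq(0,T)\times\Omega$ and $\Sigma\coloneqq(0,T)\times\partial\Omega$. With
\[
\calN(u)\coloneqq\partial_tu+(u\cdot\nabla)u-\nu\Delta u,
\]
we consider the \emph{boundary and initial value problem}
\begin{equation}
\label{eq:NS}
\left\{\quad
\begin{aligned}
\calN(u)+\nabla\pi&=f &&\text{in }Q,\\
\Div u&=0 &&\text{in }Q,\\
u&=u_{\mathrm b} &&\text{on }\Sigma,\\
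u(0)&=u_0 &&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
A candidate $(\tilde u,\tilde\pi)$, for instance a neural network, has the residuals
\[
\delta\coloneqq\calN(\tilde u)+\nabla\tilde\pi-f,\qquad
\ddiv\coloneqq\Div\tilde u,\qquad
\db\coloneqq\tilde u|_\Sigma-u_{\mathrm b},\qquad
\delta_0\coloneqq\tilde u(0)-u_0,
\]
and the \emph{mean-square loss}
\begin{equation}
\label{eq:loss}
\loss(\tilde u,\tilde\pi)\coloneqq\|\delta\|_{L^2(Q)}^2+\|\ddiv\|_{L^2(Q)}^2+\|\db\|_{L^2(\Sigma)}^2+\|\delta_0\|_{L^2(\Omega)}^2.
\end{equation}
A weak requirement on this loss is a certificate of the form
\begin{equation}
\label{eq:certificate}
\|\tilde u-u\|_{L^2(Q)}\le\gamma\big(\loss(\tilde u,\tilde\pi)\big)
\end{equation}
for all networks with sufficiently small loss. Here $\gamma\colon[0,\infty)\to[0,\infty)$ is a nondecreasing function that may depend on all the data and on the exact solution. Our main result is that no such function exists.

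\begin{theorem}
\label{thm:main}
Let $\Omega\subseteq\R^2$ be a bounded Lipschitz domain, let $\nu,T>0$, and let $(u,\pi)$ be a solution of \eqref{eq:NS} that is smooth on $\overline Q$.
\begin{enumerate}
\item For every $1\le p<11/5$, there is a sequence of candidates $(\tilde u_k,\tilde\pi_k)$ with $\ddiv=0$ and $\delta_0=0$ along which
\[
\|\delta\|_{L^2(Q)}+\|\db\|_{L^p(\Sigma)}\to0
\qquad\text{and}\qquad
\|\tilde u_k-u\|_{L^2(Q)}\to\infty .
\]
\item There are $\tanh$ networks $(\tilde u_k,\tilde\pi_k)$ with one hidden layer such that $\loss(\tilde u_k,\tilde\pi_k)\to0$ and $\|\tilde u_k-u\|_{L^2(Q)}\to\infty$.
\end{enumerate}
\end{theorem}

The theorem applies to a fluid at rest and is unaffected by fixed weights in \eqref{eq:loss}. All integrals are exact, so the phenomenon differs from failures caused by finitely many collocation points \cite{AndM26}. Our contributions are the following.
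\begin{enumerate}
\item In Proposition~\ref{prop:tripole}, we construct, to arbitrary order, a rotating and self-similarly expanding viscous tripole. The external strain that sustains it is bounded independently of its circulation.
\item In Proposition~\ref{prop:pump}, we generate this strain from the boundary and show that the tripole is large in $L^2(Q)$ although its trace is small.
\item In Theorem~\ref{thm:perturbation}, we insert the tripole into an arbitrary smooth flow, at any time and near any boundary point. This yields Theorem~\ref{thm:main}.
\item For comparison, Proposition~\ref{prop:positive} records, by standard arguments, that solenoidal candidates do satisfy \eqref{eq:certificate} for Stokes flow, and that the derivative term proposed in \cite{HilU25} restores a certificate for \eqref{eq:NS}.
\end{enumerate}

Several ingredients come from earlier work. Expansions around a Gaussian vortex at large Reynolds number were developed in \cite{MofKO94,Gal11} and carried to arbitrary order for a dipole in \cite{DolG24}. We adapt this method to a forced self-similar configuration. Driving a vortex by a weak resonant strain is known in physics \cite{Fri99}. Moving vorticity through the boundary by potential flows goes back to \cite{Cor96}, and rational functions are used to produce such flows in \cite{GlaH10}. Finally, it is familiar from optimal control that a quadratic boundary cost does not match the cubic energy flux \cite{FurGH98}. This obstructs the energy method, but it does not decide whether \eqref{eq:certificate} holds.

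\subsection*{Notation}
We identify $\R^2$ with $\C$ and write $a^\perp=(-a_2,a_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$, $\curl v=\partial_1v_2-\partial_2v_1$, and $\{g,h\}=\nabla^\perp g\cdot\nabla h$. Polar coordinates are denoted by $(r,\theta)$, and the angular mean of a function is its average over $\theta$. We write $\calS$ for the real Schwartz space on $\R^2$ and $\Sf$ for the subspace of functions with finitely many angular Fourier modes. A function $g$ is even if $g(-y)=g(y)$. Positive constants $c,C$ may change from line to line.

\section{Prerequisites}
\label{sec:prereq}

We specify the class of candidates in Section~\ref{subsec:candidates} and collect the facts on planar vortices that we need in Section~\ref{subsec:gauss}.

\subsection{Candidates and networks}
\label{subsec:candidates}
A \emph{candidate} is an element of
\[
\calX\coloneqq\big(H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega))\big)^2\times L^2(0,T;H^1(\Omega)).
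\]
The velocity space embeds into $C([0,T];H^1(\Omega))$ and into $L^2(0,T;L^\infty(\Omega))$. Hence $\loss$ is continuous on $\calX$. Restrictions of smooth functions on $\R^3$ are dense in $\calX$, and they can be approximated in $C^2(\overline Q)$ by $\tanh$ networks with one hidden layer \cite[Thm.~4.1]{Pin99}. Such networks are therefore dense in $\calX$.

Writing the velocity as $\nu u(\nu t,x)$ and the pressure as $\nu^2\pi(\nu t,x)$ reduces every statement below to unit viscosity. From now on, $\nu=1$.

\subsection{The Gaussian vortex and far fields}
\label{subsec:gauss}
For $g\in\calS$, let $Kg\coloneqq\frac1{2\pi}\log|\cdot|*g$, so that $\Delta Kg=g$. The field $\nabla Kg$ and all its derivatives are bounded. With the complex moments $m_k=\int y^kg(y)\dd y$, the multipole expansion reads
\begin{equation}
\label{eq:multipole}
Kg(z)=\frac1{2\pi}\Big(m_0\log|z|-\Real\sum_{k=1}^{N-1}\frac{m_k}{kz^k}\Big)+\varrho(z),\qquad|\nabla^j\varrho(z)|\le C|z|^{-N-j},
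\end{equation}
for $|z|\ge1/2$ and $j\ge0$. For fixed $|z|\ge1$, it implies
\begin{equation}
\label{eq:shift}
(\nabla Kg)(y+z/\eps)=\sum_{k=1}^{N-1}\eps^kq_k(y)+O\big(\eps^N(1+|y|)^N\big),\qquad y\in\R^2,\quad0<\eps\le1,
\end{equation}
and likewise for all derivatives in $y$. Here $q_k$ is a polynomial of degree less than $k$ that depends linearly on the moments of $g$. Indeed, for $|y|\le|z|/(2\eps)$ we apply Taylor's formula to \eqref{eq:multipole}, and for larger $|y|$ every term in \eqref{eq:shift} is $O((\eps|y|)^N)$.

The Gaussian vortex, the diffusion operator in similarity variables, and the linearized convection operator are
\[
G(y)\coloneqq\tfrac1{4\pi}\ee^{-|y|^2/4},\qquad
\calL g\coloneqq\Delta g+\tfrac12y\cdot\nabla g+g,\qquad
\Lambda g\coloneqq\{KG,g\}+\{Kg,G\}.
\]
We have $\calL G=0$. If $g$ is radial, then $\{g,h\}=r^{-1}g'(r)\partial_\theta h$ has zero angular mean for every $h$, and $\Lambda g=0$. The next lemma is a Schwartz-class version of results in \cite{Gal11,DolG24}. We include a proof in Appendix~\ref{app:linear}.

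\begin{lemma}
\label{lem:linear}
Let $F\in\Sf$.
\begin{enumerate}
\item If $F$ is radial and $\int F=0$, then $\calL g=F$ has a radial solution $g\in\calS$ with $\int g=0$.
\item If $F$ has zero angular mean and $\int y_1F=\int y_2F=0$, then $\Lambda g=F$ has a solution $g\in\Sf$ with zero angular mean. It can be chosen even if $F$ is even, and even in $y_2$ if $F$ is odd in $y_2$.
\end{enumerate}
\end{lemma}

\section{A strong vortex driven by weak boundary values}
\label{sec:construction}

We begin with a heuristic, which is not used in the proofs. Suppose that an eddy of diameter $d$ and circulation $\Gamma$ is carried through the boundary at speed $V$. It contributes about $Vd^2+\Gamma^2/V\ge\Gamma d$ to the loss. It then retains an energy of order $\Gamma^2$ for a time of order $d^2$, which gives an $L^2(Q)$ error of order $\Gamma d$. No choice of $d$, $\Gamma$, and $V$ makes the error large and the loss small. Thus, in the plane, injecting a concentrated vortex is not enough. The vortex has to grow after it has entered.

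We use three collinear vortices with circulations $\Gamma,-2\Gamma,\Gamma$ and distances of order $\sqrt t$. This tripole rotates rapidly but does not travel, and its velocity decays like $|x|^{-3}$. A strain of size $1/t$ that rotates with it pulls the vortices apart, however large $\Gamma$ is. If the tripole stays at distance $R\sqrt t$ from the boundary, then the strain and the tripole induce boundary velocities of order $R/\sqrt t$ and $\Gamma R^{-3}/\sqrt t$. For $\Gamma=R^4$, the loss up to time $\tau$ is of order $\Gamma^{3/4}\sqrt\tau$, whereas the error is of order $\Gamma\sqrt\tau$.

\subsection{The expanding tripole}
\label{subsec:tripole}
In rotating similarity variables, the tripole is stationary. For a vorticity profile $W$, a rotation rate $\alpha$, a strain $\beta$, and an inverse Reynolds number $\lambda$, the residual of the vorticity equation is
\begin{equation}
\label{eq:profile}
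\calE\coloneqq\{KW+P,W\}-\lambda\calL W,\qquad P(\xi)\coloneqq-\tfrac\alpha2|\xi|^2+\beta\xi_1\xi_2.
\end{equation}
The parameter $\eps$ below is the ratio of the core size to the distance between the vortices.

\begin{proposition}
\label{prop:tripole}
For every $N\ge2$, there is $C>0$ with the following property. For all $0<\lambda\le\eps\le1$, there are $W\in\calS$ and $\alpha,\beta\in\R$ such that
\begin{enumerate}
\item $|\beta|\le C\lambda$ and $\|\nabla K\calE\|_{L^\infty}\le C\eps^N$;
\item $|\nabla KW|\le C$ and $|W(\xi)|\le C(\eps|\xi|)^{-N}$ on $\R^2$, and $|\nabla KW+2\nabla KG|\le C\eps$ for $|\xi|\le2$;
\item there is a holomorphic function $M$ on $\{|\xi|>1/\eps\}$ such that, for $|\xi|\ge2/\eps$ and $j=1,2$,
\[
|\nabla^jKW(\xi)|\le C\eps^{-2}|\xi|^{-2-j},\qquad|\nabla(KW-\Real M)(\xi)|\le C(\eps|\xi|)^{-N}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Ansatz.} Let $e=(1,0)$. We set
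\begin{equation}
\label{eq:ansatz}
W(\xi)=W_0(\xi)+W_1(\xi-e/\eps)+W_1(-\xi-e/\eps),\qquad\alpha=-\eps a,\qquad\beta=\eps b-\lambda/2,
\end{equation}
where $W_0,W_1$ are polynomials in $(\eps,\lambda)$ with coefficients in $\Sf$, and $a,b$ are real polynomials in $(\eps,\lambda)$. We require:
\begin{itemize}
\item[(A1)] The constant terms of $W_0,W_1,a,b$ are $-2G,G,0,0$. All other coefficients of $W_0$ and $W_1$ have integral zero.
\item[(A2)] $W_0$ is even.
\item[(A3)] For $\lambda=0$, we have $b=0$, and $W_0,W_1$ are even in $y_2$.
\end{itemize}
The function $KW+P$ is even, and the map $\xi\mapsto-\xi$ preserves the bracket and $\calL$. Hence
\begin{equation}
\label{eq:split}
\calE(\xi)=\calE_0(\xi)+\calE_1(\xi-e/\eps)+\calE_1(-\xi-e/\eps),\qquad\calE_j\coloneqq\{H_j,W_j\}-\lambda\calL W_j,
\end{equation}
with
\begin{align*}
H_0(y)&\coloneqq KW_0(y)+KW_1(y-e/\eps)+KW_1(-y-e/\eps)+P(y),\\
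H_1(y)&\coloneqq KW_1(y)+KW_0(y+e/\eps)+KW_1(-y-2e/\eps)+P(y)+ay_1+by_2.
\end{align*}
To obtain the linear terms in $H_1$, substitute $\xi=y+e/\eps$. Up to a constant, this adds $-\alpha y_1/\eps+\beta y_2/\eps$ to $P$. It also adds $-\frac{\lambda}{2\eps}\partial_1W_1=\{\frac\lambda{2\eps}y_2,W_1\}$ to $-\lambda\calL W_1$.

By \eqref{eq:shift}, the residuals have expansions
\[
\calE_j=\sum_{k+l<n}\eps^k\lambda^l\calE_j^{k,l}+O\big((\eps+\lambda)^n\big)\quad\text{in }\calS,\qquad\calE_j^{k,l}\in\Sf,
\]
to every order $n$. We call $k+l$ the degree of $\calE_j^{k,l}$. Every coefficient has integral zero, since $\calE_j$ is a divergence. By (A2), each $\calE_0^{k,l}$ is even. By (A3), the functions $H_j$ and $W_j$ are even in $y_2$ for $\lambda=0$, so
\begin{equation}
\label{eq:parity}
\calE_j^{k,0}\text{ is odd in }y_2.
\end{equation}
Note also that the gradients of $P$, of $ay_1+by_2$, and of the shifted terms in $H_j$ contain no terms of degree zero.

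\emph{Step 2: Induction.} We show that, for each $m\ge1$, the polynomials can be chosen such that all coefficients of degree less than $m$ vanish. For $m=1$, we take the constant polynomials from (A1) and use $\{KG,G\}=0$. Given such a choice for some $m$, we remove the coefficients of degree $m$ in two stages.

First, we remove their angular means. For $m=1$ there is nothing to do, because $W_0,W_1$ are multiples of $G$ and $\calL G=0$. Let $m\ge2$ and $k+l=m$. If $l=0$, then the angular mean of $\calE_j^{k,l}$ vanishes by \eqref{eq:parity}. If $l\ge1$, then Lemma~\ref{lem:linear}(1) gives a radial $g$ with $\int g=0$ such that $\calL g$ equals this mean. We add $\eps^k\lambda^{l-1}g$ to $W_j$, which preserves (A1)--(A3). All complex moments of $g$ vanish, so the expansions of the shifted terms are unchanged. Thus only the expansion of $\calE_j$ changes, namely by
\[
\eps^k\lambda^{l-1}\big(\{Kg,W_j\}+\{H_j,g\}\big)-\eps^k\lambda^l\calL g.
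\]
The two brackets have zero angular mean, and the term of degree zero in their sum is a multiple of $\Lambda g=0$. Hence the coefficients of degree less than $m$ remain zero, the angular mean of $\calE_j^{k,l}$ is removed, and no other angular mean changes. We do this for all $j,k,l$.

Second, for $k+l=m$ we add $\eps^k\lambda^l(g_0,g_1,a',b')$ to $(W_0,W_1,a,b)$. Among the coefficients of degree at most $m$, this changes only $\calE_0^{k,l}$ and $\calE_1^{k,l}$, which become
\[
\calE_0^{k,l}-2\Lambda g_0\qquad\text{and}\qquad\calE_1^{k,l}+a'\partial_2G-b'\partial_1G+\Lambda g_1.
\]
Choose $a'=\int y_2\calE_1^{k,l}$ and $b'=-\int y_1\calE_1^{k,l}$. Then $\calE_1^{k,l}+a'\partial_2G-b'\partial_1G$ has zero angular mean and vanishing first moments. The same holds for the even function $\calE_0^{k,l}$. By Lemma~\ref{lem:linear}(2), we can choose $g_0,g_1$ with zero angular mean and with $g_0$ even such that both new coefficients vanish. If $l=0$, then \eqref{eq:parity} gives $b'=0$ and allows us to take $g_0,g_1$ even in $y_2$. Thus (A1)--(A3) are preserved, and the induction is complete.

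\emph{Step 3: Estimates.} Take $m=N$ and $\lambda\le\eps$. Then $\calE_j=O(\eps^N)$ in $\calS$, and \eqref{eq:split} gives the bound on $\nabla K\calE$. By (A3), the polynomial $b$ is divisible by $\lambda$, so $|\beta|\le C\lambda$. This proves (1). Assertion (2) follows from \eqref{eq:ansatz} and \eqref{eq:shift}, since $W_0+2G$ and $W_1-G$ are $O(\eps)$ in $\calS$.

For (3), we apply \eqref{eq:multipole} to the three terms of \eqref{eq:ansatz}. By (A1), the logarithms add up to $\frac1{2\pi}\Real\log(1-(\eps\xi)^{-2})$. Together with the rational terms, they form the real part of a function $M$ that is holomorphic for $|\xi|>1/\eps$. It is even, vanishes at infinity, and is uniformly bounded for $|\xi|\ge3/(2\eps)$. By the Schwarz lemma, $|M|\le C(\eps|\xi|)^{-2}$ on that set. Moreover, $|\nabla^j(KW-\Real M)|\le C|\xi|^{-N-j}$ for $|\xi|\ge2/\eps$. Cauchy's estimates for $M$ now give (3).
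\end{proof}

\subsection{Driving the tripole from the boundary}
\label{subsec:pump}
We create the tripole outside $\Omega$, move it inside while it is still very small, and then let it expand. The constant vector $U$ below will be the velocity of the surrounding flow.

\begin{proposition}
\label{prop:pump}
Let $0\in\partial\Omega$, $U\in\R^2$, $1\le p\le11/5$, $5\le\mu\le8$, and $0<\kappa\le1/2$. For all sufficiently large $R$, and with $\tau\coloneqq R^{-\mu}$, there are smooth functions $\psi,\pi_w$ on a neighborhood of $[0,\tau]\times\overline\Omega$ that vanish near $t=0$ and for which $w\coloneqq\nabla^\perp\psi$ satisfies
\begin{align}
\big|\partial_tw+((U+w)\cdot\nabla)w-\Delta w+\nabla\pi_w\big|&\le CR^{-1}\quad\text{on }[0,\tau]\times\overline\Omega,\label{eq:pumpRes}\\
\int_0^\tau\!\!\int_{\partial\Omega}|w|^p&\le CR^{p+1+2\kappa p}\,\tau^{(3-p)/2},\label{eq:pumpBdry}\\
\int_0^\tau\!\!\int_\Omega|w|^s&\ge cR^{4s}\tau^{2-s/2}\quad\text{for }1\le s\le2.\label{eq:pumpErr}
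\end{align}
Moreover, for each $\rho>0$ and all large $R$, we have $|w|+|\nabla w|\le C_\rho$ for $x\in\overline\Omega$ with $|x|\ge\rho$. The constants do not depend on $R$.
\end{proposition}

\begin{proof}
Fix an integer $N\ge47/\kappa$ and set
\[
\Gamma\coloneqq R^4,\qquad\lambda\coloneqq\Gamma^{-1},\qquad\eps\coloneqq R^{-\kappa},\qquad t_0\coloneqq R^{-17}\tau,\qquad L=L(t)\coloneqq R\sqrt t.
\]
Then $t_0\ge R^{-25}$ and $(\eps R)^{-1}\le\eps$. For $t\le\tau$, both $L$ and $t/L$ tend to zero uniformly as $R\to\infty$. Let $W,\alpha,\beta$ be as in Proposition~\ref{prop:tripole}.

\emph{Step 1: Geometry.} Since $\Omega$ is Lipschitz, there is a unit vector $n$ such that $\dist(hn,\R^2\setminus\Omega)\ge ch$ and $\dist(-hn,\Omega)\ge ch$ for small $h>0$. Let $\sigma\colon\R\to[-1,1]$ be smooth, with $\sigma=-1$ on $(-\infty,2]$ and $\sigma=1$ on $[3,\infty)$. We define the center of the tripole and an exterior point by
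\[
X(t)\coloneqq Ut+\sigma(t/t_0)Ln,\qquad X^*(t)\coloneqq-2Ln.
\]
For large $R$, we have $|X|\le2L$, $|\dot X-U|\le CL/t$, and
\begin{equation}
\label{eq:poleDist}
|x-X^*|\ge c(L+|x|)\qquad\text{for }x\in\overline\Omega.
\end{equation}
Similarly,
\begin{equation}
\label{eq:centerDist}
|x-X|\ge c(L+|x|)
\end{equation}
holds in each of three cases: if $t\le2t_0$ and $x\in\overline\Omega$; if $t\ge3t_0$ and $x\notin\Omega$; and if $|x|\ge3L$.

\emph{Step 2: The flow in the plane.} For $t>0$, put
\[
\xi\coloneqq\ee^{-\mathrm i\Gamma\alpha\log t}\,\frac{x-X(t)}{\sqrt t},\qquad
v\coloneqq\Gamma\nabla_x^\perp[KW(\xi)],\qquad
\ell\coloneqq\dot X-U+\Gamma\beta\nabla_x^\perp[\xi_1\xi_2].
\]
The vorticity $\omega\coloneqq\curl v=\Gamma t^{-1}W(\xi)$ satisfies
\[
\partial_t\omega+\dot X\cdot\nabla\omega-\Delta\omega=-\Gamma t^{-2}\big(\calL W+\Gamma\alpha\{\tfrac12|\xi|^2,W\}\big).
\]
By \eqref{eq:profile}, it follows that
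\[
\partial_t\omega+(U+v+\ell)\cdot\nabla\omega-\Delta\omega=\Gamma^2t^{-2}\calE(\xi).
\]
Write $\equiv$ for equality up to the gradient of a smooth single-valued function. Since $\curl(\omega z^\perp)=z\cdot\nabla\omega$ for solenoidal $z$, the Poincar\'e lemma on $\R^2$ gives
\begin{equation}
\label{eq:plane}
\partial_tv+\omega(U+v+\ell)^\perp-\Delta v\equiv F\coloneqq\Gamma^2t^{-1}\nabla_x^\perp[K\calE(\xi)],\qquad|F|\le C\Gamma^2t^{-3/2}\eps^N.
\end{equation}

\emph{Step 3: Localization of the strain.} The affine field $\ell$ is solenoidal and irrotational. Since $\Gamma|\beta|\le C$, we can write
\[
\ell=\nabla\Real\Phi,\qquad\Phi(x)=A(x-X)+B(x-X)^2,\qquad|A|\le CL/t,\quad|B|\le C/t.
\]
We replace it by
\[
\ell^*\coloneqq\nabla\Real\Phi^*=-\nabla^\perp\Imag\Phi^*,\qquad\Phi^*\coloneqq(1-\zeta^N)^4\,\Phi,\qquad\zeta\coloneqq\frac{x-X}{x-X^*}.
\]
The only possible pole of $\Phi^*$ is $X^*\notin\overline\Omega$. By \eqref{eq:poleDist}, $|\zeta-1|\le C(1+|x|/L)^{-1}$, and hence $|\Phi^*|\le CL^2t^{-1}(1+|x|/L)^{-2}$. These bounds persist on a disc of radius $c(L+|x|)$ around each $x\in\overline\Omega$. Cauchy's estimates give
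\begin{equation}
\label{eq:strainFar}
|\nabla^j\ell^*|\le CL^4t^{-1}(L+|x|)^{-3-j}\qquad\text{on }\overline\Omega,\quad j=0,1.
\end{equation}
Furthermore,
\begin{equation}
\label{eq:strainNear}
|\ell^*-\ell|\le CLt^{-1}(|x-X|/L)^N=CRt^{-1/2}(|\xi|/R)^N\qquad\text{on }\overline\Omega.
\end{equation}
For $|x-X|\le L$, this holds because $\Phi^*-\Phi$ is $\Phi\zeta^N$ times a polynomial in $\zeta$, where $|\zeta|\le C|x-X|/L$, $|\zeta'|\le C/L$, $|\Phi|\le CLt^{-1}|x-X|$, and $|\Phi'|\le CLt^{-1}$. For $|x-X|\ge L$, it follows from $|\ell|+|\ell^*|\le Ct^{-1}|x-X|$.

\emph{Step 4: The residual.} Let $\chi=\chi(t)\in[0,1]$ be smooth, with $\chi=0$ for $t\le t_0$, $\chi=1$ for $t\ge2t_0$, and $|\dot\chi|\le C/t_0$. We define
\[
w\coloneqq\chi\,(v+\ell^*).
\]
This field has a smooth stream function, and $\curl w=\chi\omega$. We use $((U+w)\cdot\nabla)w\equiv\chi\omega(U+w)^\perp$, the fact that $\ell^*$ is a harmonic gradient, and \eqref{eq:plane}. Near $\overline\Omega$, this yields
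\begin{equation}
\label{eq:fourTerms}
\partial_tw+((U+w)\cdot\nabla)w-\Delta w\equiv\chi F+\chi\omega(\ell^*-\ell)^\perp-\chi(1-\chi)\omega(v+\ell^*)^\perp+\dot\chi v.
\end{equation}
By \eqref{eq:strainNear} and Proposition~\ref{prop:tripole}(2), the second term is at most $C\Gamma Rt^{-3/2}(\eps R)^{-N}$. The last two terms occur only for $t_0\le t\le2t_0$. At these times, \eqref{eq:centerDist} gives $|\xi|\ge cR\ge2/\eps$ on $\overline\Omega$. Since $|v|+|\ell^*|\le C\Gamma t^{-1/2}$, the third term is at most $C\Gamma^2t^{-3/2}(\eps R)^{-N}$. By Proposition~\ref{prop:tripole}(3), the field $v$ differs from the gradient $\Gamma\nabla_x\Imag M(\xi)$ by at most $C\Gamma t^{-1/2}(\eps R)^{-N}$. Up to a gradient, the right-hand side of \eqref{eq:fourTerms} is therefore bounded by
\[
C\Gamma^2t_0^{-3/2}\eps^N\le CR^{8+75/2-\kappa N}\le CR^{-1}.
\]
Collecting the gradients in $\pi_w$ proves \eqref{eq:pumpRes}.

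\emph{Step 5: Size on the boundary and in the interior.} Wherever \eqref{eq:centerDist} holds, we have $|\xi|\ge2/\eps$. Since $\Gamma t=L^4/t$, Proposition~\ref{prop:tripole}(3) and \eqref{eq:strainFar} give, at such points of $\overline\Omega$,
\begin{equation}
\label{eq:far}
|\nabla^jw|\le C\eps^{-2}R^4t\,(L+|x|)^{-3-j},\qquad j=0,1.
\end{equation}
As $\eps^{-2}R^4\tau\le1$, this proves the assertion for $|x|\ge\rho$. On $\partial\Omega$, we obtain
\[
|w|\le Ct^{-1/2}(1+|x|/L)^{-3}\cdot
\begin{cases}R^{1+2\kappa}&\text{if }t\ge3t_0,\\R^4&\text{if }t\le3t_0,\end{cases}
\]
where the second case uses $|w|\le C\Gamma t^{-1/2}$ for $|x|\le3L$. The length of $\partial\Omega\cap\{|x|<r\}$ is at most $Cr$, so $\int_{\partial\Omega}(1+|x|/L)^{-3p}\le CL$. Integration in time gives
\[
\int_0^\tau\!\!\int_{\partial\Omega}|w|^p\le CR^{p+1+2\kappa p}\tau^{(3-p)/2}+CR^{4p+1}t_0^{(3-p)/2}.
\]
Since $17(3-p)/2\ge3p$ for $p\le11/5$, the first term dominates. This is \eqref{eq:pumpBdry}.

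Finally, for $t\ge3t_0$, the annulus $1\le|\xi|\le2$ lies in $\Omega$ and has area $3\pi t$. On it, Proposition~\ref{prop:tripole}(2) gives $|v|\ge c\Gamma t^{-1/2}$, whereas $|\ell^*|\le CRt^{-1/2}$. Hence $\int_\Omega|w|^s\ge c\Gamma^st^{1-s/2}$. Integrating over $[\tau/2,\tau]$ proves \eqref{eq:pumpErr}.
\end{proof}

\section{Consequences for error certification}
\label{sec:consequences}

We prove Theorem~\ref{thm:main} in Section~\ref{subsec:negative} and compare it with two valid certificates in Section~\ref{subsec:positive}.

\subsection{Failure of the mean-square loss}
\label{subsec:negative}
The following statement does not require $u$ to be a solution. It applies equally to any smooth solenoidal approximation of a solution with corner singularities.

\begin{theorem}
\label{thm:perturbation}
Let $u$ be smooth on $\overline Q$ and solenoidal. Let $1\le p<11/5$, $(t_*,x_*)\in\Sigma$, and $0<\eta<t_*$. Then there is $(z,\pi_z)\in\calX$ with $\Div z=0$ and $z=0$ for $t\le t_*-\eta$ such that
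\[
\|\calN(u+z)+\nabla\pi_z-\calN(u)\|_{L^2(Q)}+\|z\|_{L^p(\Sigma)}\le\eta
\qquad\text{and}\qquad
\|z\|_{L^2(Q_\eta)}\ge1/\eta,
\]
where $Q_\eta\coloneqq\{(t,x)\in Q:|t-t_*|<\eta,\ |x-x_*|<\eta\}$.
\end{theorem}

\begin{proof}
Assume $x_*=0$ and let $U\coloneqq u(t_*,0)$. We choose four parameters in the order $\rho$, $R$, $h$, $h'$.

\emph{Step 1: Making the flow locally uniform.} In a Lipschitz chart around $0$, the domain is simply connected, and each of its points $x$ is joined to $0$ by a path of length at most $C|x|$. Hence $u-U=\nabla^\perp\varphi$ in this chart, with $\varphi(t,0)=0$. On $Q_{2\rho}$, we have $|\varphi|\le C\rho^2$ and $|\partial_t\varphi|+|\nabla\varphi|\le C\rho$, and the higher derivatives are bounded.

Let $\chi_\rho$ be a space-time cutoff at scale $\rho$ that equals one on $Q_\rho$ and vanishes on $Q\setminus Q_{2\rho}$. Set $z_1\coloneqq-\nabla^\perp(\chi_\rho\varphi)$ and $\bar u\coloneqq u+z_1$. Then $\bar u$ is smooth and solenoidal, and $\bar u=U$ on $Q_\rho$. The derivatives of $z_1$ of order $k\le2$ are $O(\rho^{1-k})$, and $|Q_{2\rho}|\le C\rho^3$. Therefore
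\[
\|\calN(\bar u)-\calN(u)\|_{L^2(Q)}\le C\rho^{1/2},\qquad\|z_1\|_{L^\infty}\le C\rho.
\]
We fix $\rho<\eta/2$ so small that these contributions to the first asserted bound total at most $\eta/3$.

\emph{Step 2: Inserting the tripole.} The condition $p<11/5$ is equivalent to $p+1<4(3-p)$. We can thus choose $\mu\in[5,8)$ and $\kappa\in(0,1/2]$ with
\[
p+1+2\kappa p<\mu(3-p)/2.
\]
Let $(w,\pi_w)$ be given by Proposition~\ref{prop:pump}, shifted to the interval $[t_*,t_1]$ with $t_1\coloneqq t_*+\tau$, and extended by zero to earlier times. For large $R$, we have $\tau<\rho$ and $t_1<T$. The residual $\calN(\bar u+w)+\nabla\pi_w-\calN(\bar u)$ is the sum of the expression in \eqref{eq:pumpRes} and
\[
((\bar u-U)\cdot\nabla)w+(w\cdot\nabla)\bar u.
\]
The latter vanishes for $|x|<\rho$ and is bounded uniformly in $R$ elsewhere. Since $\tau\to0$, the residual tends to zero in $L^2((t_*,t_1)\times\Omega)$ as $R\to\infty$. By \eqref{eq:pumpBdry}, the trace of $w$ tends to zero in $L^p$. By \eqref{eq:pumpErr}, the squared $L^2$ norm of $w$ is at least $cR^{8-\mu}$, and the region $|x|\ge\rho$ contributes only $O(\tau)$ to it. We fix $R$ so large that this step contributes at most $\eta/3$ to the first asserted bound and that $z_1+w$ satisfies the second one.

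\emph{Step 3: Continuation to the final time.} By cutting off its stream function, we extend $w(t_1)$ to a smooth, compactly supported, solenoidal field $w_1$ on $\R^2$. We also extend $\bar u$ to a field with bounded $C^1$ norm on $[0,T]\times\R^2$. For $h>0$, choose a smooth domain $\Omega_h$ with $\overline\Omega\subseteq\Omega_h\subseteq\{\dist(\cdot,\Omega)<h\}$.

Let $w_1-\nabla\phi$ be the Helmholtz projection of $w_1$ in $\Omega_h$, so that $\phi$ is harmonic. Near each component of $\partial\Omega_h$, this projection has a smooth stream function that vanishes on that component. Cutting it off in a sufficiently thin collar produces a solenoidal field $v_1\in C_c^\infty(\Omega_h)^2$ with
\[
v_1=w_1-\nabla\phi\ \text{ on }\overline\Omega,\qquad\|v_1\|_{L^2(\Omega_h)}\le\|w_1\|_{L^2(\R^2)}+1.
\]
On $(t_1,T)\times\Omega_h$, we solve
\[
\partial_tv+((\bar u+v)\cdot\nabla)v+(v\cdot\nabla)\bar u-\Delta v+\nabla\pi_v=0,\quad\Div v=0,\quad v|_{\partial\Omega_h}=0,\quad v(t_1)=v_1.
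\]
The classical two-dimensional theory \cite[Ch.~III, \S3]{Tem77}, in which the linear terms with bounded coefficients are absorbed by Gronwall's lemma, gives a global solution with $v\in H^1(L^2)\cap L^2(H^2)$ and $\pi_v\in L^2(H^1)$. The energy estimate bounds $v$ in $L^\infty(L^2)\cap L^2(H^1)$ uniformly in $h$.

Extend $v$ by zero. In each Lipschitz chart of $\partial\Omega$, we integrate in the outward coordinate direction over a length $Ch$. This gives the first of the estimates
\[
\|v\|_{L^2(\partial\Omega)}^2\le Ch\|\nabla v\|_{L^2}^2,\qquad
\|v\|_{L^3(\partial\Omega)}^3\le C\|v\|_{L^4}^2\|v\|_{H^1}\le C\|v\|_{L^2}\|v\|_{H^1}^2.
\]
The second follows from the $W^{1,1}$ trace theorem for $|v|^3$ and Ladyzhenskaya's inequality. As $p<3$, interpolation shows that $v\to0$ in $L^p((t_1,T)\times\partial\Omega)$ as $h\to0$. We fix $h$ such that this norm is at most $\eta/6$.

For $t\ge t_1$, we now set
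\[
w\coloneqq v+\vartheta\nabla\phi,\qquad\pi_w\coloneqq\pi_v-\dot\vartheta\phi,\qquad\vartheta(t)\coloneqq\max\{1-(t-t_1)/h',0\}.
\]
Then $w$ is solenoidal and continuous at $t_1$, so $(w,\pi_w)\in\calX$. For $t>t_1$, the residual $\calN(\bar u+w)+\nabla\pi_w-\calN(\bar u)$ consists only of the convection terms containing $\vartheta\nabla\phi$. They are dominated by a fixed $L^2$ function and vanish for $t>t_1+h'$. Hence they tend to zero in $L^2$ as $h'\to0$, and so does the trace of $\vartheta\nabla\phi$ in $L^p$. For small $h'$, the pair $(z,\pi_z)\coloneqq(z_1+w,\pi_w)$ has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (1), apply Theorem~\ref{thm:perturbation} with $\eta=1/k$ and take $(u+z,\pi+\pi_z)$. For (2), use (1) with $p=2$, the continuity of $\loss$ on $\calX$, and the density of networks from Section~\ref{subsec:candidates}.
\end{proof}

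\begin{remark}
\label{rem:quantitative}
For a fluid at rest, we may place the field from Proposition~\ref{prop:pump} on $[T-\tau,T]$, so that Steps~1 and~3 are not needed. The candidate is then smooth, and its momentum residual is small in the maximum norm. With $p=2$, $\mu=7$, and $\kappa=1/16$, we obtain
\[
\loss(w,\pi_w)\le CR^{-1/4},\qquad\|w\|_{L^2(Q)}\ge cR^{1/2},\qquad\|w\|_{L^\infty(Q)}\le CR^{16}.
\]
Thus, if $\gamma$ in \eqref{eq:certificate} is allowed to depend on a bound for $\|\tilde u\|_{L^\infty}$, it must grow at least like a power of that bound. Nor is the $L^2$ error an endpoint case. Taking $\mu>6$ close to $6$ and $\kappa$ small, the loss tends to zero while the $L^s(Q)$ error diverges, for any given $s>12/7$.
\end{remark}

\subsection{Stokes flow and the temporal derivative}
\label{subsec:positive}
The next proposition shows that Theorem~\ref{thm:main} depends on both the convection term and the choice of boundary norm. Its proof uses the familiar lifting of boundary data, as in \cite{Ray07,HilU25}.

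\begin{proposition}
\label{prop:positive}
Let $(u,\pi)\in\calX$ be an exact solution, and let $(\tilde u,\tilde\pi)\in\calX$ satisfy $\Div\tilde u=0$.
\begin{enumerate}
\item For the Stokes equations, that is, with the convection term removed from $\calN$, we have $\|\tilde u-u\|_{L^2(Q)}^2\le C\loss(\tilde u,\tilde\pi)$, where $C$ depends only on $\Omega$.
\item For \eqref{eq:NS}, suppose that $\loss^+\coloneqq\loss(\tilde u,\tilde\pi)+\|\partial_t\db\|_{L^2(\Sigma)}^2\le1$. Then
\[
\sup_{0\le t\le T}\|\tilde u(t)-u(t)\|_{L^2(\Omega)}^2\le C\loss^+,
\]
where $C$ depends only on $\Omega$, $T$, and $\|u\|_{L^4(Q)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $D(t)$ solve the stationary Stokes equations with boundary values $\db(t)$. The $L^2(\partial\Omega)$ norm of its nontangential maximal function is at most $C\|\db(t)\|_{L^2(\partial\Omega)}$; see \cite{FabKV88} and, for general planar Lipschitz domains, \cite{MitW12}. In the plane, this implies
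\begin{equation}
\label{eq:lift}
\|D(t)\|_{L^4(\Omega)}\le C\|\db(t)\|_{L^2(\partial\Omega)}.
\end{equation}
The field $v\coloneqq\tilde u-u-D$ is solenoidal and vanishes on $\partial\Omega$.

(1) Let $\mathbb P$ be the Helmholtz projection, $A$ the positive Stokes operator, and $y\coloneqq\mathbb P(\tilde u-u)=v+\mathbb PD$. Testing the error equation with $A^{-1}y$ gives
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|A^{-1/2}y\|_{L^2}^2+\|y\|_{L^2}^2=\langle D,y\rangle+\langle\delta,A^{-1}y\rangle.
\]
We integrate in time and use \eqref{eq:lift} and $\tilde u-u=y+(I-\mathbb P)D$.

(2) By \eqref{eq:lift} and linearity, $\sup_t\|D(t)\|_{L^4}^2+\|\partial_tD\|_{L^2(Q)}^2\le C\loss^+$. Put $u_D\coloneqq u+D$. Testing with $v$ gives
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|v\|_{L^2}^2+\|\nabla v\|_{L^2}^2=\langle\delta-\partial_tD,v\rangle+\langle(v\cdot\nabla)v,u_D\rangle+\langle u_D\otimes u_D-u\otimes u,\nabla v\rangle.
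\]
The inequalities of Ladyzhenskaya and Young yield
\[
\tfrac{\mathrm d}{\mathrm dt}\|v\|_{L^2}^2\le C\big(1+\|u_D\|_{L^4}^4\big)\|v\|_{L^2}^2+C\|D\|_{L^4}^2\big(\|u_D\|_{L^4}^2+\|u\|_{L^4}^2\big)+\|\delta-\partial_tD\|_{L^2}^2.
\]
Since $v(0)=\delta_0-D(0)$, Gronwall's lemma completes the proof.
\end{proof}

\section{Discussion}

We have shown that the mean-square loss gives no bound on the mean-square error for planar Navier--Stokes flow, although it does for Stokes flow. A certificate must therefore use further information, such as a norm of the network or a stronger norm of the boundary residual. In particular, the observation in \cite{HilU25} that the temporal derivative of the boundary residual may be dropped, which was made for linear problems, does not carry over to a guarantee for \eqref{eq:NS}. For solenoidal candidates, the loss certifies the error with this term and fails to do so without it.

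Our result concerns what the loss guarantees. We do not claim that a particular optimizer finds the networks of Theorem~\ref{thm:main}. The error that we bound from below lies in a short time interval near one boundary point. We have not determined how the flow evolves afterwards, and it remains open whether candidates with vanishing loss can converge to a wrong flow in the interior. Our fields also have a small nonzero momentum residual. To obtain exact solutions in the same way, one would need a stability theory for the tripole.

Finally, we do not know whether the exponent $11/5$ is optimal. The scale-invariant boundary norm is $L^3(\Sigma)$, and it would be of interest to decide which penalties with $11/5\le p<3$ certify the error.

\begin{thebibliography}{99}

\bibitem{AndM26} N.~T. Andersen and T.~Matsubara. PINNs failure modes are overfitting. arXiv:2605.30910, 2026.

\bibitem{BisTU22} A.~Biswas, J.~Tian, and S.~Ulusoy. Error estimates for deep learning methods in fluid dynamics. \emph{Numer. Math.}, 151:753--777, 2022.

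\bibitem{Cor96} J.-M. Coron. On the controllability of 2-D incompressible perfect fluids. \emph{J. Math. Pures Appl.}, 75:155--188, 1996.

\bibitem{DeRJM24} T.~De~Ryck, A.~D. Jagtap, and S.~Mishra. Error estimates for physics-informed neural networks approximating the Navier--Stokes equations. \emph{IMA J. Numer. Anal.}, 44:83--119, 2024.

\bibitem{DolG24} M.~Dolce and Th.~Gallay. The long way of a viscous vortex dipole. arXiv:2407.13562, 2024.

\bibitem{FabKV88} E.~B. Fabes, C.~E. Kenig, and G.~C. Verchota. The Dirichlet problem for the Stokes system on Lipschitz domains. \emph{Duke Math. J.}, 57:769--793, 1988.

\bibitem{Fri99} L.~Friedland. Control of Kirchhoff vortices by a resonant strain. \emph{Phys. Rev. E}, 59:4106--4111, 1999.

\bibitem{FurGH98} A.~V. Fursikov, M.~D. Gunzburger, and L.~S. Hou. Boundary value problems and optimal boundary control for the Navier--Stokes system: the two-dimensional case. \emph{SIAM J. Control Optim.}, 36:852--894, 1998.

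\bibitem{Gal11} Th.~Gallay. Interaction of vortices in weakly viscous planar flows. \emph{Arch. Ration. Mech. Anal.}, 200:445--490, 2011.

\bibitem{GlaH10} O.~Glass and T.~Horsin. Approximate Lagrangian controllability for the 2-D Euler equation. Application to the control of the shape of vortex patches. \emph{J. Math. Pures Appl.}, 93:61--90, 2010.

\bibitem{HilU22} B.~Hillebrecht and B.~Unger. Certified machine learning: Rigorous a posteriori error bounds for PDE defined PINNs. arXiv:2210.03426, 2022.

\bibitem{HilU25} B.~Hillebrecht and B.~Unger. Prediction error certification for PINNs: Theory, computation, and application to Stokes flow. arXiv:2508.07994, 2025.

\bibitem{HilU26} B.~Hillebrecht and B.~Unger. Estimation of the input-to-state stability gain functions from finite-dimensional approximations. arXiv:2603.00013, 2026.

\bibitem{LiuLY26} D.~Liu, X.~Li, and R.~Yang. Error analysis of Tr-PINNs algorithm for 2D incompressible Navier--Stokes equations with non-homogeneous boundary conditions. arXiv:2606.06268, 2026.

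\bibitem{MitW12} M.~Mitrea and M.~Wright. Boundary value problems for the Stokes system in arbitrary Lipschitz domains. \emph{Ast\'erisque}, 344, 2012.

\bibitem{MofKO94} H.~K. Moffatt, S.~Kida, and K.~Ohkitani. Stretched vortices -- the sinews of turbulence; large-Reynolds-number asymptotics. \emph{J. Fluid Mech.}, 259:241--264, 1994.

\bibitem{MulZ21} J.~M\"uller and M.~Zeinhofer. Notes on exact boundary values in residual minimisation. arXiv:2105.02550, 2021.

\bibitem{Pin99} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.}, 8:143--195, 1999.

\bibitem{RaiPK19} M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378:686--707, 2019.

\bibitem{Ray07} J.-P. Raymond. Stokes and Navier--Stokes equations with nonhomogeneous boundary conditions. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 24:921--951, 2007.

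\bibitem{Tem77} R.~Temam. \emph{Navier--Stokes Equations: Theory and Numerical Analysis}. North-Holland, Amsterdam, 1977.

\bibitem{ZeiMM23} M.~Zeinhofer, R.~Masri, and K.-A. Mardal. A unified framework for the error analysis of physics-informed neural networks. arXiv:2311.00529, 2023.

\end{thebibliography}

\appendix

\section{Solution of the linear vortex equations}
\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
(1) Since $\int F=0$, the function $F_1(r)\coloneqq r^{-1}\int_0^rsF(s)\dd s$ extends to an odd Schwartz function on $\R$. Put
\[
g(r)\coloneqq\int_0^r\ee^{(s^2-r^2)/4}F_1(s)\dd s.
\]
This function is smooth and even, and $g'+rg/2=F_1$. Splitting the integral at $r/2$ shows that $g$ decays faster than any power, and the differential equation gives the same for its derivatives. Hence $g(|y|)\in\calS$ and $\calL g=r^{-1}(rF_1)'=F$. Subtracting a multiple of $G$ makes the integral zero.

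(2) We have $\nabla KG=\varpi y$ and $\nabla G=-Gy/2$. Therefore
\[
\Lambda g=\varpi\,\partial_\theta(g+hKg),\qquad\varpi(r)\coloneqq\frac{1-\ee^{-r^2/4}}{2\pi r^2},\qquad h(r)\coloneqq\frac G{2\varpi}=\frac{r^2/4}{\ee^{r^2/4}-1}.
\]
Here $h\in\calS$, and $1/\varpi$ is smooth with derivatives of polynomial growth. By linearity and rotation invariance, we may assume that $F$ is a radial function times $\sin n\theta$, with $n\ge1$. Then $k\coloneqq-n^{-2}\varpi^{-1}\partial_\theta F=k_n(r)\cos n\theta$ belongs to $\calS$ and satisfies $\varpi\partial_\theta k=F$. We solve
\begin{equation}
\label{eq:elliptic}
\Delta\phi+h\phi=k,\qquad\phi=\phi_n(r)\cos n\theta,\qquad\nabla\phi\in L^2.
\end{equation}

Let $n\ge2$. From $\ee^s-1\ge s+s^2/2+s^3/6\ge(1/2+2/\sqrt6)s^2$ for $s\ge0$, we obtain $r^2h\le3.1$. Functions of the form in \eqref{eq:elliptic} satisfy $\|\phi/r\|_{L^2}\le n^{-1}\|\nabla\phi\|_{L^2}$. Thus the form $\int(|\nabla\phi|^2-h\phi^2)$ is coercive on them, and the Lax--Milgram lemma solves \eqref{eq:elliptic}.

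Let $n=1$ and $\varphi\coloneqq r\varpi$. The function $\partial_1KG=\varphi(r)\cos\theta$ solves the homogeneous equation. Reduction of order gives the solution
\[
\phi_1(r)\coloneqq-\varphi(r)\int_r^\infty\frac{I(s)}{s\varphi(s)^2}\dd s,\qquad I(s)\coloneqq\int_0^sk_1(\sigma)\varphi(\sigma)\sigma\dd\sigma.
\]
The moment condition on $F$ means $I(\infty)=0$, so $I$, $\phi_1$, and $\phi_1'$ decay rapidly. Near zero, $I(s)=O(s^4)$. Hence $\phi$ is $C^1$ and solves \eqref{eq:elliptic} across the origin.

In both cases, $\phi/r\in L^2$. Interior elliptic estimates on unit discs show that $\phi$ is smooth, with derivatives of at most polynomial growth. Consequently $g\coloneqq\Delta\phi=k-h\phi$ belongs to $\calS$. The function $Kg-\phi$ is harmonic with square-integrable gradient and zero angular mean, so it vanishes. We conclude that $\Lambda g=\varpi\partial_\theta k=F$. The construction preserves the order $n$ of each mode and maps sines to cosines, which gives the stated symmetries.
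\end{proof}

\end{document}
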